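# M-stationarity for mathematical programs with switching constraints by linear algebra

Claude

*Autonomous unpublished manuscript*

### With a self-contained proof under the tailored Guignard constraint qualification

**Abstract** By a theorem of Mehlitz, a local minimizer of a finite-dimensional switching-constrained program with continuously differentiable data is Mordukhovich-stationary if a problem-tailored Guignard constraint qualification holds there. We prove this theorem in three short steps, without quoting any result from optimization or convex analysis. Every linearized switching condition is replaced by one linear equation, and every linearized inequality is either deleted or turned into an equation. One orthogonal decomposition then gives the multipliers, and one inner product gives their signs.

**Keywords** Constraint qualifications · Farkas' lemma · M-stationarity · Switching constraints

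**Mathematics Subject Classification** 90C30 · 90C33 · 90C46

## 1 Introduction

We consider the *mathematical program with switching constraints*

$$
\begin{aligned}
f(x)&\to\min\\
g_i(x)&\le 0 && i=1,\dots,m\\
h_j(x)&=0 && j=1,\dots,p\\
G_k(x)H_k(x)&=0 && k=1,\dots,l
\end{aligned}
\tag{MPSC}
$$

with continuously differentiable functions $f,g_i,h_j,G_k,H_k\colon\mathbb R^n\to\mathbb R$. Its first-order theory was developed by Mehlitz [11]. The central result, [11, Theorem 5.1], says that a local minimizer is M-stationary if it satisfies the constraint qualification MPSC-GCQ. This assumption is implied by each of MPSC-LICQ, MPSC-MFCQ, MPSC-NNAMCQ, and MPSC-ACQ, see [11, Sects. 4, 5].

Two routes to the theorem are known. One views (MPSC) as a disjunctive program and relies on limiting normals and the calmness of polyhedral multifunctions, see [5, Theorem 7] and [10]. The other, taken in [11], is elementary. It uses the bipolar theorem, decomposes the linearization cone into branches, applies the Karush–Kuhn–Tucker (KKT) theorem to a linear program on one branch, and translates the result into M-stationarity. Harder gives related arguments for complementarity and vanishing constraints in [6, Proposition 3.1] and [7, Sect. 5]. In its leanest form, this route selects a polyhedral subcone of the linearization cone and quotes Farkas' lemma, which then carries the whole difficulty.

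The proof below reduces the linearized constraints to a system of linear *equations* and needs no theorem of the alternative, no separation argument, and no closedness of finitely generated cones. It has no auxiliary lemmas. Two of its ideas are borrowed. That one branch suffices was observed in [11]. Asking whether an inequality is redundant, and turning inequalities into equations, are devices from algebraic proofs of Farkas' lemma, see [2–4, 9]. The simplification lies in carrying out both operations in a single pass, after which the signs of the multipliers can be read off.

The note is organized as follows. Section 2 shows the procedure in a small example, and Sect. 3 collects the definitions. In Sect. 4, we prove the theorem, record a by-product, and compare the argument with earlier ones. Section 5 contains some closing comments.

## 2 A motivating example

The origin is a global minimizer of

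$$
\begin{aligned}
x_1+x_2&\to\min\\
-x_1-2x_2\le0,\quad -x_1+x_3\le 0,\quad -x_2&\le 0\\
x_1x_3&=0.
\end{aligned}
$$

We replace the switching constraint by $x_3=0$ and inspect the inequalities in turn. The first can be deleted without creating a feasible point of negative objective value. Deleting the second as well would admit $(-1,0,0)$, so we turn it into an equation instead. Deleting the third would now admit $(0,-1,0)$, so it also becomes an equation. Lagrange's rule for the three resulting equations reads

$$
0=(1,1,0)+\lambda_2(-1,0,1)+\lambda_3(0,-1,0)+\xi\,(0,0,1).
$$

It yields $\xi=-1$ and $\lambda_2=\lambda_3=1$, so the multipliers of the inequalities have the right sign. Keeping the first and third inequalities would have given $\lambda_3=-1$. We will see that the rule just used always makes a good choice.

## 3 Preliminaries

The notation follows [11]. Let $X$ be the feasible set of (MPSC), fix $\bar x\in X$, and put

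$$
\begin{aligned}
I^g&:=\{i\mid g_i(\bar x)=0\}, & I^{GH}&:=\{k\mid G_k(\bar x)=H_k(\bar x)=0\},\\
I^G&:=\{k\mid G_k(\bar x)=0\ne H_k(\bar x)\}, & I^H&:=\{k\mid G_k(\bar x)\ne0= H_k(\bar x)\}.
\end{aligned}
$$

**All gradients are evaluated at $\bar x$.** The polar cone of $A\subset\mathbb R^n$ is $A^\circ:=\{y\mid y\cdot d\le0\text{ for all }d\in A\}$. The tangent cone $\mathcal T_X(\bar x)$ consists of all $d$ for which there are $d_s\to d$ and $t_s\downarrow0$ with $\bar x+t_sd_s\in X$. The tailored linearization cone is

$$
\mathcal L_X^{\rm MPSC}(\bar x):=\left\{d\in\mathbb R^n\;\middle|\;
\begin{array}{ll}
\nabla g_i\cdot d\le0 & i\in I^g\\
\nabla h_j\cdot d=0 & j=1,\dots,p\\
\nabla G_k\cdot d=0 & k\in I^G\\
\nabla H_k\cdot d=0 & k\in I^H\\
(\nabla G_k\cdot d)(\nabla H_k\cdot d)=0 & k\in I^{GH}
\end{array}\right\}.
$$

**Definition 3.1** A point $\bar x\in X$

1. satisfies *MPSC-GCQ* if $\mathcal T_X(\bar x)^\circ=\mathcal L_X^{\rm MPSC}(\bar x)^\circ$, and
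2. is *M-stationary* if there are multipliers with

$$
\begin{gathered}
0=\nabla f+\sum_{i\in I^g}\lambda_i\nabla g_i+\sum_{j=1}^p\rho_j\nabla h_j+\sum_{k=1}^l\bigl[\mu_k\nabla G_k+\nu_k\nabla H_k\bigr],\\
\lambda_i\ge0\ (i\in I^g),\quad \mu_k=0\ (k\in I^H),\quad \nu_k=0\ (k\in I^G),\quad \mu_k\nu_k=0\ (k\in I^{GH}).
\end{gathered}
\tag{1}
$$

A *descent solution* of a system of linear equations and inequalities is a solution $d$ with $\nabla f\cdot d<0$.

## 4 M-stationarity under MPSC-GCQ

### 4.1 The necessary optimality condition

**Theorem 4.1** ([11, Theorem 5.1]) *If $\bar x$ is a local minimizer of (MPSC) which satisfies MPSC-GCQ, then $\bar x$ is M-stationary.*

*Proof* For every $k$, choose $F_k\in\{G_k,H_k\}$ with $F_k(\bar x)=0$, and consider the linear system

$$
\nabla g_i\cdot d\le0\ \ (i\in I^g),\qquad \nabla h_j\cdot d=0\ \ (j=1,\dots,p),\qquad \nabla F_k\cdot d=0\ \ (k=1,\dots,l).
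\tag{2}
$$

*Step 1: System (2) has no descent solution.* For $d\in\mathcal T_X(\bar x)$ with associated sequences $d_s$ and $t_s$, local minimality gives

$$
\nabla f\cdot d=\lim_{s\to\infty}\frac{f(\bar x+t_sd_s)-f(\bar x)}{t_s}\ge0 .
$$

By MPSC-GCQ, $\nabla f\cdot d\ge0$ then holds on $\mathcal L_X^{\rm MPSC}(\bar x)$. This cone contains all solutions of (2), because $F_k=G_k$ for $k\in I^G$, $F_k=H_k$ for $k\in I^H$, and one factor of the product vanishes for $k\in I^{GH}$.

*Step 2: Elimination of the inequalities.* Run through $i\in I^g$ in increasing order, and modify the current system as follows.

- If the system without its $i$th inequality has no descent solution, delete this inequality.
- Otherwise, record such a descent solution $d^i$, and replace the inequality by the equation $\nabla g_i\cdot d=0$.

Neither operation creates a descent solution, since the second one can only shrink the solution set. In particular, a recorded vector $d^i$ must violate the $i$th inequality, that is, $\nabla g_i\cdot d^i>0$. Let $J$ be the set of indices for which the second case occurred.

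*Step 3: The multipliers.* The final system says that $d$ is orthogonal to the span $V$ of the vectors $\nabla g_r$ $(r\in J)$, $\nabla h_j$, and $\nabla F_k$. Write $-\nabla f=v+d$ with $v\in V$ and $d\perp V$. Then $\nabla f\cdot d=-|d|^2$, and since there is no descent solution, $d=0$. Hence there are real coefficients with

$$
0=\nabla f+\sum_{r\in J}\lambda_r\nabla g_r+\sum_{j=1}^p\rho_j\nabla h_j+\sum_{k=1}^l\xi_k\nabla F_k .
\tag{3}
$$

Suppose that $\lambda_i<0$ for some $i\in J$, and take the largest such $i$. When $d^i$ was recorded, the constraints with index $r\in J$ were already equations for $r<i$ and still inequalities for $r>i$. The inner product of (3) with $d^i$ therefore gives the contradiction

$$
0=\underbrace{\nabla f\cdot d^i}_{<0}+\underbrace{\lambda_i\,\nabla g_i\cdot d^i}_{<0}+\sum_{r\in J,\ r>i}\underbrace{\lambda_r\,\nabla g_r\cdot d^i}_{\le0}<0 .
$$

Thus $\lambda_r\ge0$ for all $r\in J$. Put $\lambda_i:=0$ for $i\in I^g\setminus J$, and let $(\mu_k,\nu_k)$ be $(\xi_k,0)$ if $G_k$ was chosen and $(0,\xi_k)$ if $H_k$ was chosen. Then (3) becomes (1). $\square$

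The proof uses differentiability only at $\bar x$. It also yields the following refinement, which one would otherwise obtain from a Carathéodory-type reduction.

**Corollary 4.1** *Let $\bar x$ be a local minimizer of (MPSC) which satisfies MPSC-GCQ. For each $k\in I^{GH}$, prescribe one of the conditions $\mu_k=0$ and $\nu_k=0$. Then (1) has a solution which meets these conditions and whose nonzero multipliers belong to linearly independent gradients.*

*Proof* Choose the functions $F_k$ according to the prescription, and let $W$ be the span of all $\nabla h_j$ and $\nabla F_k$. Suppose that $\sum_{r\in J}\alpha_r\nabla g_r\in W$ with $\alpha\neq0$, and let $i$ be the largest index with $\alpha_i\ne0$. The inner product with $d^i$ gives $\alpha_i\nabla g_i\cdot d^i=0$, which is impossible. So the vectors $\nabla g_r$ $(r\in J)$ are linearly independent modulo $W$. It remains to express the last two sums in (3) in a basis of $W$ selected from the $\nabla h_j$ and $\nabla F_k$. $\square$

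### 4.2 Relations to other proofs

A reader who grants Farkas' lemma may stop after Step 1, and this is the lean form of Mehlitz's argument mentioned in Sect. 1. However, that lemma is itself a case of the theorem.

**Remark 4.1** Let $p=l=0$, $f(x)=-b\cdot x$, $g_i(x)=a_i\cdot x$, and $\bar x=0$. Then $\mathcal T_X(0)=X=\mathcal L_X^{\rm MPSC}(0)$, so MPSC-GCQ holds. Theorem 4.1 now says that $b$ is a nonnegative combination of the $a_i$ whenever $a_i\cdot x\le0$ for all $i$ implies $b\cdot x\le0$. This is Farkas' lemma.

Every proof of Theorem 4.1 therefore has to establish Farkas' lemma or quote something at least as strong. A comparison of complete proofs must include this part, and Steps 2 and 3 save the following work.

1. The geometric proof of Farkas' lemma needs a projection or separation theorem for convex sets and the closedness of finitely generated cones, see [8] for a short version. Neither is needed here.
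2. The inductive proofs of Komornik [9] and Bartl [3] make the same case distinction as Step 2. In the second case, they transform all data vectors, verify the hypothesis for the transformed problem, and convert its solution back. In Step 2, the vectors never change, the hypothesis persists because the solution set shrinks, and the multipliers are determined only once.
3. Conforti, Di Summa, and Zambelli [4], see also [12], first delete inequalities until the system is minimally infeasible. They then show by a separate induction that it stays minimally infeasible when the inequalities become equations. Interleaving the two operations makes this auxiliary theorem unnecessary.

These algebraic proofs, together with [2], are the closest predecessors of Steps 2 and 3, which can be read as an unrolled form of such an induction. The choice of an extremal index is also familiar from Bland-type pivoting arguments, see [1]. We claim no priority for these devices.

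## 5 Final remarks

We have derived M-stationarity of local minimizers of (MPSC) under MPSC-GCQ from a difference quotient, one pass through the active inequalities, and one orthogonal decomposition. The argument is an existence proof and is not meant as an efficient algorithm, since each decision in Step 2 is a linear feasibility problem.

The switching structure enters only through the replacement of $G_kH_k=0$ by a single equation $F_k=0$, whose multiplier automatically meets the conditions in (1). For complementarity constraints, the multipliers of one branch need not be M-stationarity multipliers, and a further argument such as [6, Lemma 3.2] is required.

## References

1. Avis, D., Kaluzny, B.: Solving inequalities and proving Farkas's lemma made easy. Am. Math. Mon. **111**(2), 152–157 (2004)
2. Bartl, D.: A short algebraic proof of the Farkas lemma. SIAM J. Optim. **19**(1), 234–239 (2008)
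3. Bartl, D.: A very short algebraic proof of the Farkas lemma. Math. Methods Oper. Res. **75**(1), 101–104 (2012)
4. Conforti, M., Di Summa, M., Zambelli, G.: Minimally infeasible set-partitioning problems with balanced constraints. Math. Oper. Res. **32**(3), 497–507 (2007)
5. Flegel, M.L., Kanzow, C., Outrata, J.V.: Optimality conditions for disjunctive programs with application to mathematical programs with equilibrium constraints. Set-Valued Anal. **15**(2), 139–162 (2007)
6. Harder, F.: A new elementary proof for M-stationarity under MPCC-GCQ for mathematical programs with complementarity constraints. arXiv:2011.04474 (2020)
7. Harder, F.: New stationarity conditions between strong and M-stationarity for mathematical programs with complementarity constraints. arXiv:2109.01623 (2021)
8. Kager, W.: A short simple proof of closedness of convex cones and Farkas' lemma. arXiv:2208.11678 (2022)
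9. Komornik, V.: A simple proof of Farkas' lemma. Am. Math. Mon. **105**(10), 949–950 (1998)
10. Liang, Y.-C., Ye, J.J.: Optimality conditions and exact penalty for mathematical programs with switching constraints. arXiv:2007.06148 (2020)
11. Mehlitz, P.: Stationarity conditions and constraint qualifications for mathematical programs with switching constraints. Math. Program. **181**, 149–186 (2020)
12. von Stengel, B.: Zero-sum games and linear programming duality. arXiv:2205.11196 (2022)
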